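# Empiricist Learning without a Clock: Echoes and Convergence on Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nguyen's (2022) model of repeated information aggregation, empiricist learning converges on every network. Her individuals observe the round in which news reaches them. This paper asks on which networks they can do without this clock. The answer is that the network must have no *echo*, a certain cycle of observation sets. On echo-free networks, all empiricist rules converge almost surely in generic environments with finitely many signals. Every other network has an open set of environments, with three rounds and non-binary signals, in which beliefs oscillate forever with positive probability, whichever empiricist rules are used. In one such environment, the plug-in rule with small constant smoothing fails to converge with probability one. On the pentagon, identical binary signals suffice for oscillation with positive probability. Echo-free networks include all weakly modular networks, such as chordal networks and rectangular grids. Among geodetic networks, they are exactly the clique trees.

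## 1 Introduction

News often arrives without a date. A person who hears a friend's opinion on a new topic knows who told her, but may not know whether the story broke a moment ago or has already passed through several hands. She has to judge her friend by a record that mixes both kinds of occasion.

Nguyen (2022) studies how people learn the reliability of their neighbors from such records. Each period brings a new state, and actions spread through a network over several rounds. An *empiricist* compares past reports with her own past signals to infer how reports depend on the state. Nguyen's Theorem 1 states that this process converges on all networks. It assumes that everyone observes the round and keeps separate records for each round. The proof is an induction on rounds, and she stresses that this separation is what makes it work.

On which networks is the clock unnecessary? I keep the model and delete the round from each individual's observation.

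Five identical individuals on a circle show what can go wrong. Suppose that one of them says "yes" whenever her signal and her predecessor disagree. Her "yes" becomes weak evidence and her "no" strong evidence. Her successor learns this and resolves disagreements toward "no". Leanings therefore alternate around the circle, and five is odd. Each round of each period is still a sequential problem, but learning across periods has become circular.

Cycles in the network are not the cause in themselves: a rectangular grid has many, and learning converges on it. What matters is a directed graph whose nodes are *views*, each consisting of an individual and the set of neighbors she hears. One view feeds another if they can occur consecutively in a diffusion. An *echo* is a directed cycle of views.

Theorem 1 shows that on an echo-free network, empiricist learning converges almost surely to a unique steady state in every environment without exact ties.

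Theorem 2, the main result, is a converse for every network with an echo. There is then a tie-free environment in which *no* profile of empiricist rules converges almost surely. There is another in which the limit depends on history. The difficulty is that an echo may use overlapping observation sets and pass through one individual several times. Payoffs cannot be designed either, since everyone simply wants to match the state. The feedback, including its sign, must come from information alone. Theorem 3 raises the probability of failure to one for the plug-in rule with small constant smoothing.

The general converse uses three rounds and finite signals with more than two values, a class that Nguyen discusses in her Section 4.2. With binary signals, I prove failure only on the pentagon.

Theorem 4 relates echoes to the geometry of the network. Weakly modular networks have none, and neither do networks without chordless cycles of length five or more. In the other direction, the cycle space of an echo-free network is spanned by triangles and four-cycles.

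Section 2 presents the model and Section 3 the learning rules. Section 4 proves convergence, and Section 5 gives the converse. Section 6 studies echo-free networks. Section 7 discusses earlier work and Section 8 concludes.

## 2 Model

### 2.1 Objective environment

Let $G$ be a connected undirected network on $N=\{1,\dots,n\}$, with distance $d$. Write $N_i$ for the neighbors of $i$, $\bar N_i=N_i\cup\{i\}$, and $N(B)=\bigcup_{j\in B}N_j$.

Each period has $R\ge2$ rounds. The following are drawn afresh in every period.

- A state $\theta$, uniform on $\{-1,1\}$.
- Conditionally independent signals $s_i$ from finite sets $S_i$, with probabilities $\pi_i(s|\theta)>0$ and $\pi_i(\cdot|1)\neq\pi_i(\cdot|-1)$.
- Arrival rounds $\tau_i$, independent of each other and of everything else, with full-support distributions $H_i$ on $\{1,\dots,R,\infty\}$.

An *environment* on $G$ is a triple $(R,H,\pi)$. Put $\ell_i(s)=\log[\pi_i(s|1)/\pi_i(s|-1)]$. The *sign* of a signal is the sign of $\ell_i(s)$. Arrivals are *memoryless* if, for each $i$, the ratio $\Pr(\tau_i=r)/\Pr(\tau_i>r)$ is constant over $r=2,\dots,R$.

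### 2.2 Timeline in each period

Individual $i$ chooses an action $a_i\in\{-1,1\}$ when information first reaches her, in round
$$r_i=\min_j\{\tau_j+d(i,j)\}.$$
If $r_i>R$, she learns nothing and influences nobody, and I ignore her action. She hears the actions of $M_i=\{j\in N_i:r_j=r_i-1\}$. She is *anchored* if $\tau_i=r_i$, in which case she also sees $s_i$. She is *fresh* if $M_i=\varnothing$. She wants to match the state. **She does not observe $r_i$.**

A *view* is a pair $(i,A)$ with $\varnothing\ne A\subseteq N_i$. A *report* is a triple $o=(i,A,a)$ with $a\in\{-1,1\}^A$. An *observation* is either a pair $h=(o,s)$ with $s\in S_i\cup\{*\}$, where $*$ means no signal, or a fresh observation $(\varnothing_i,s)$ with $s\in S_i$.

A *play* $x$ assigns an expected action $x(h)\in[-1,1]$ to every observation, with independent randomization. It is *pure* if all its entries are $\pm1$. It is *sensible* if $x(\varnothing_i,s)\ell_i(s)\ge0$ for all $i,s$.

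## 3 Empiricist learning rules without a clock

### 3.1 Local models

A *local model* is an array $\mu(o,\theta)\in(0,1]$, indexed by reports and states. For a play $x$, define
$$\mu_x(o,\theta)=\Pr\nolimits_x(i\text{ is anchored and receives }o\mid\theta).$$
For $s\in S_i$, define the linear map
$$\nu[\mu](o,s)=\tfrac12\sum_\theta\mu(o,\theta)\pi_i(s|\theta).$$

**Lemma 1.**

1. *Under $x$, the observation $(o,s)$ with $s\in S_i$ has probability $\nu[\mu_x](o,s)$. The map $\nu$ is injective.*
2. *With memoryless arrivals, the probability of $(o,*)$ given $\theta$ is $\mu_x(o,\theta)$ times a positive constant that depends only on $i$.*
3. *The entries of $\mu_x$ are bounded away from zero over sensible plays.*

*Proof.* What $i$ hears is independent of $s_i$ given $\theta$, and the matrix $\pi_i$ has rank two. This gives part 1.

Actions before round $r$ are the same for all values $\tau_i\ge r$. The anchored and unanchored probabilities of a report are thus sums over $r$ of the same terms, weighted by $\Pr(\tau_i=r)$ and by $\Pr(\tau_i>r)$. This gives part 2.

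For part 3, consider the timing with $\tau=1$ on $A$, $\tau_i=2$, and $\tau=\infty$ elsewhere. The members of $A$ are fresh, and each has signals of both signs. □

With the conventions $\pi_i(*|\theta)=1$ and $\mu(\varnothing_i,\theta)=1$, define the *score* and the *belief* (a posterior mean) at $h=(o,s)$ by
$$U(\mu,h)=\sum_\theta\theta\,\mu(o,\theta)\pi_i(s|\theta),\qquad b(\mu,h)=\frac{U(\mu,h)}{\sum_\theta\mu(o,\theta)\pi_i(s|\theta)}.$$
The score is linear in $\mu$, and $|b|\ge|U|/2$. Write $U_x(h)=U(\mu_x,h)$. A *steady state* is a play with $x(h)=\operatorname{sgn}U_x(h)$ whenever $U_x(h)\ne0$.

As in Nguyen's rules, an unanchored individual uses what she has learned from anchored periods. With memoryless arrivals this is correct, so steady states are exactly the Bayesian equilibria of the one-period game. The convergence results hold for all arrivals. The converse uses memoryless arrivals, so it does not exploit an error in this step.

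An environment is *tie-free* if $U_x(h)\ne0$ for every observation $h$ and every pure sensible play $x$. Such environments are generic (Appendix A.1).

### 3.2 Learning rules

Let $\hat\nu_t(o,s)$, for $s\in S_i$, be the fraction of the first $t$ periods in which $(o,s)$ was observed. A learning rule of $i$ maps her history in these periods to a belief $b_t(h)$ for each observation that she might receive next.

**Definition 1.** *(Empiricist rules) A rule of $i$ is empiricist if it is Bayesian at fresh observations and has the following property along every infinite history. If local models $\mu_t$ are bounded away from zero and $\hat\nu_t-\nu[\mu_t]\to0$ on her reports, then $b_t(h)-b(\mu_t,h)\to0$ at each of her observations.*

This adapts Nguyen's Definition 4: a model that fits the data asymptotically is believed asymptotically. An example is the *plug-in rule*. It takes the least-squares solution $\hat\mu_t$ of $\nu[\mu]=\hat\nu_t$, which separates across reports. It sets $b_t(h)=b(\hat\mu_t,h)$ if both relevant entries of $\hat\mu_t$ are positive, and ignores the report otherwise.

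Actions follow the logit rule
$$x_{t+1}(h)=\tanh\big(b_t(h)/2\eta_{it}\big),\qquad \eta_{it}>0.$$
Except in Theorem 3, decision rules are *smooth* in Nguyen's sense: $\eta_{it}\to0$, at arbitrary rates. *Learning converges to $x$* if $x_t\to x$ and $b_t\to b(\mu_x,\cdot)$. Convergence of play thus refers to choice probabilities.

**Lemma 2.** *Let $\bar\mu_t=\frac1t\sum_{t'\le t}\mu_{x_{t'}}$. Under empiricist rules and any positive $\eta_{it}$, almost surely $\hat\nu_t-\nu[\bar\mu_t]\to0$ and $b_t-b(\bar\mu_t,\cdot)\to0$.*

*Proof.* By Lemma 1, $t(\hat\nu_t-\nu[\bar\mu_t])$ is a martingale with bounded increments, which gives the first limit. Every $x_t$ is sensible, so Definition 1 applies to $\bar\mu_t$. □

## 4 Convergence on echo-free networks

**Definition 2.** *(Echoes) The view $(j,B)$ feeds the view $(i,A)$, written $(j,B)\to(i,A)$, if*
$$j\in A,\qquad B\cap\bar N_i=\varnothing,\qquad N(B)\cap N_i\subseteq A.$$
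*An echo is a directed cycle of views. A network with no echo is echo-free.*

**Lemma 3.** *If some timing gives $j\in M_i=A$ and $M_j=B\neq\varnothing$, then $(j,B)\to(i,A)$. Conversely, if $(j,B)\to(i,A)$ and $R\ge3$, then the timing*
$$\tau=1\text{ on }B,\qquad\tau=2\text{ on }A,\qquad\tau_i=3,\qquad\tau=\infty\text{ elsewhere}\tag{1}$$
*gives $M_j=B$ and $M_i=A$, with $i$ and all members of $A$ anchored.*

*Proof.* Action rounds of neighbors differ by at most one. Members of $B$ act in round $r_i-2$, so they lie outside $\bar N_i$. Any neighbor they share with $i$ acts in round $r_i-1$, and so belongs to $A$.

Under (1), exactly the members of $B$ act in round 1. The neighbors of $i$ who act in round 2 form the set $A\cup(N(B)\cap N_i)=A$. □

**Theorem 1.** *Let $G$ be echo-free. Every tie-free environment on $G$ has a unique steady state $x^*$, which is pure. Under any empiricist rules and smooth decision rules, learning converges to $x^*$ almost surely.*

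*Proof.* Order the views so that each comes after all views that feed it. Trace the actions in a report $o$ back to fresh individuals. By Lemma 3, $\mu_x(o,\cdot)$ is a polynomial in the entries of $x$ at fresh observations and at views earlier than that of $o$.

Define $x^*(h)=\operatorname{sgn}U_{x^*}(h)$ recursively, starting with fresh observations. No score vanishes, because the environment is tie-free. By the same recursion, every steady state equals $x^*$.

At fresh observations, $x_t\to x^*$. Suppose that this also holds at all views before that of $o$. Then $\bar\mu_t(o,\cdot)\to\mu_{x^*}(o,\cdot)$. By Lemma 2, $b_t(h)\to b(\mu_{x^*},h)\ne0$ at every $h=(o,s)$. Hence $x_t(h)\to x^*(h)$. □

## 5 Challenges to convergence

### 5.1 Feedback loops

The next definition isolates the structure behind all the failures below.

**Definition 3.** *(Loops) A loop of length $m\ge3$ consists of disjoint nonempty sets of observations $Z^\circ,Z_1,\dots,Z_m$, actions $\alpha(h)=\pm1$ for $h\in Z^\circ$, and nonzero gains $J_1,\dots,J_m$. The set $Z^\circ$ contains all fresh observations. Let $Y$ be the set of plays that equal $\alpha$ on $Z^\circ$, and let $y_k(x)$ be the average of $x$ over $Z_k$, with indices modulo $m$. Every $x\in Y$ must satisfy*
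$$\alpha(h)U_x(h)>0\quad(h\in Z^\circ),\qquad\left|\frac{U_x(h)}{J_k}-y_{k-1}(x)\right|<\frac1{200}\quad(h\in Z_k).\tag{2}$$
*The sign of the loop is the sign of $\prod_kJ_k$.*

Since $Y$ is compact, a loop persists in all nearby environments.

**Proposition 1.** *Fix any empiricist rules and smooth decision rules.*

1. *If there is a negative loop, then with positive probability*
$$\liminf_t b_t(h)<0<\limsup_t b_t(h)\quad\text{for all }h\in Z_1\cup\dots\cup Z_m,$$
*and none of the time averages of $y_k(x_t)$ converges.*
2. *If there is a positive loop whose sets contain all observations, then there are two distinct pure steady states, and learning converges to each with positive probability.*

*Proof sketch.* Definition 1 gives no rate, so a rule may depart from the data at arbitrarily late dates. A diagonal argument nevertheless finds a history after which, with positive probability, everyone responds accurately forever. In a negative loop, a wave of reversals then travels around the loop without losing amplitude. The full proof is in Appendix A.2. □

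### 5.2 The pentagon

**Example 1.** *Let $G$ be the cycle of length five, with $R\ge3$ and any $H$. Let everyone have a binary signal that equals the state with the same probability $q\in(1/2,1)$. This environment has a negative loop.*

*Proof.* Label individuals modulo 5. Let $Z_i$ consist of the two observations at the view $(i,\{i-1\})$ in which $i$'s signal contradicts the report. Let $Z^\circ$ contain the other observations at these five views, where $\alpha$ follows the report, and the fresh observations, where $\alpha$ follows the signal.

Suppose that $M_i=\{i-1\}$. Then $i-1$ is fresh or hears only $i-2$. In the second case $i-2$ is fresh, since otherwise $i-3$ would act three rounds before $i$ although $d(i-3,i)=2$.

Let $P_i$ be the probability that $i$ is anchored with this view. Let $Q_i$ be the probability that, in addition, $i-1$ is anchored and hears $i-2$. Lemma 3 gives $Q_i>0$. The signals of $i-1$ and $i-2$ disagree in each of two ways with probability $q(1-q)$, in either state. So for $x\in Y$ and $o=(i,\{i-1\},a)$,
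$$\mu_x(o,\theta)=P_i\,\pi(a|\theta)+a\,Q_i\,q(1-q)\,y_{i-1}(x).$$
It follows that
$$aU_x(o,*)=(2q-1)P_i>0,\qquad aU_x(o,a)\ge(2q-1)\big(P_i-Q_iq(1-q)\big)>0,$$
$$U_x(o,-a)=-(2q-1)\,Q_i\,q(1-q)\,y_{i-1}(x).$$
This is (2), with five negative gains. □

Because loops persist, the example does not depend on exactly equal signal qualities.

### 5.3 A converse of Theorem 1

**Theorem 2.** *Suppose that $G$ has an echo. There are two tie-free environments on $G$, each with $R=3$, finite signal sets, and identically distributed memoryless arrivals, such that the following hold for every profile of empiricist rules and smooth decision rules.*

1. *The first has a unique steady state, which is not pure. With positive probability, neither beliefs nor time averages of play converge.*
2. *The second has two distinct pure steady states, and learning converges to each with positive probability.*

*The statements about learning also hold in all nearby environments.*

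*Proof sketch.* Take a shortest echo. First build an environment in which every decision is strict, with one expert on the echo and everyone else poorly informed. Then give the owner of each view of the echo a rare signal that exactly offsets one unanimous report. The decisions after these signals form a loop.

The expert is used to control the sign. Reversing the chosen reports along a suitable stretch of the echo changes the sign of exactly one gain, so loops of both signs are available. The full proof is in Appendix A.3. □

Theorems 1 and 2 together give a characterization.

**Corollary 1.** *Let environments range over those on $G$ that are tie-free and have memoryless arrivals. The following are equivalent.*

1. *$G$ is echo-free.*
2. *In every environment, learning converges almost surely under all empiricist rules and smooth decision rules.*
3. *In every environment, beliefs converge almost surely under some such rules.*
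4. *In every environment, the one-period game has a unique equilibrium.*
5. *In every environment, the one-period game has a pure equilibrium.*

### 5.4 Failure with probability one

Theorem 2 covers all empiricist rules but gives no lower bound on the probability of failure. With constant smoothing there is a sharper dichotomy.

**Theorem 3.** *Let $\eta_{it}=\eta>0$ for all $i,t$, and let everyone use the plug-in rule.*

1. *If $G$ is echo-free, learning converges almost surely in every environment and for every $\eta$.*
2. *If $G$ has an echo, then in the first environment of Theorem 2, for all sufficiently small $\eta$, beliefs converge with probability zero.*

*Proof.* See Appendix A.4. □

## 6 Which networks have echoes?

A network is *weakly modular* if it has the following property for every individual $u$ and every $k\ge1$. Whenever two individuals at distance $k$ from $u$ are linked, or share a neighbor at distance $k+1$ from $u$, they share a neighbor at distance $k-1$ from $u$ (see Chalopin et al., 2020).

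A network is *geodetic* if shortest paths are unique. It is a *clique tree* if any two individuals on a common cycle are linked.

**Theorem 4.**

1. *A network is echo-free if it is weakly modular, or if it has no chordless cycle of length at least five.*
2. *In an echo-free network, the cycles of lengths three and four span the rational cycle space. In particular, if there are $e$ links, there are at least $e-n+1$ such cycles.*
3. *A geodetic network is echo-free if and only if it is a clique tree.*

*Proof.* See Appendix A.5. □

Part 1 covers chordal networks, rectangular grids and hypercubes. It also covers every network in which someone is linked to everybody. Adding one such individual to the pentagon therefore restores convergence in tie-free environments, however poor her information is.

By part 2, a network without triangles or four-cycles needs a clock unless it is a tree. Part 3 gives a second role to clique trees, which in Nguyen's analysis govern efficiency.

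## 7 Literature review

The closest work is Nguyen (2022). The diffusion model, the use of one's own signal to identify a local model, and the inductive approach to convergence are hers. Theorem 1 runs her induction over views in place of rounds. Her converse theorem concerns efficiency, and her paper has no case of non-convergence.

Monzón and Rapp (2014) study observational learning when agents do not know their positions in a sequence. They ask whether equilibrium play reveals the state in a large population. Here the population is fixed, and the question is whether individuals can learn how to read one another.

Jakobsen, Sørensen and Conitzer (2016) show that an extensive-form game is exactly timeable if and only if contracting its information sets leaves an acyclic graph. Echo-freeness is a condition of this kind. Their question is whether a game can be implemented without time leaking information. Theorem 2 shows that, in the present model, every cycle of views can disrupt learning although the payoffs are fixed.

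Cycling of fictitious play goes back to Shapley (1964). A negative loop behaves like the cyclic matching game of Jordan (1993), studied further by Gaunersdorfer and Hofbauer (1995). Benaïm and Hirsch (1999) prove almost sure non-convergence in a perturbed version of that game. Theorem 3 follows their method, using Pemantle (1990). Definition 1 descends, through Nguyen, from Fudenberg and Kreps (1993).

The arguments for Theorem 4 use established ideas. Chains of views resemble the directed geodesics of Januszkiewicz and Świątkowski (2006). Covers that preserve triangles and squares are a central tool of Chalopin et al. (2020). Nikolopoulos and Palios (2007) detect long chordless cycles through overlapping induced four-vertex paths.

## 8 Conclusion

A clock orders the things that individuals have to learn. On an echo-free network, the identities of one's informants supply such an order by themselves. On every other network, some signal structure turns the missing order into persistent oscillation, and another turns it into dependence on history.

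Two questions remain open. I do not know exactly which networks permit failure when all signals are binary. I also do not know whether the plug-in rule fails with probability one when smoothing vanishes over time.

## A Appendix

### A.1 Fast arrivals and ties

Let $H^\rho$ denote the memoryless arrivals with $\Pr(\tau_i>r)=\rho^r$ for all $i$ and $r\le R$. Write
$$\lambda_x(o)=\log[\mu_x(o,1)/\mu_x(o,-1)].$$
The score at $(o,s)$ has the sign of $\lambda_x(o)+\ell_i(s)$, where $\ell_i(*)=0$.

Under $H^\rho$, individual $i$ is anchored in round 2 with view $(i,A)$ with probability
$$P=(1-\rho)^{|A|+1}\rho^{|N_i|-|A|+1}.$$
The event $r_i\ge3$ requires $\tau_i>2$ and $\tau_j>1$ for all $j\in N_i$. Its probability is at most $\rho^{|N_i|+2}=O(\rho)P$. So if fresh individuals choose the signs of their signals, then for $o=(i,A,a)$,
$$\mu_x(o,\theta)=P(p_\theta+e_\theta),\qquad p_\theta=\prod_{u\in A}\Pr(\operatorname{sgn}s_u=a_u\mid\theta),\qquad0\le e_\theta=O(\rho).\tag{3}$$

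Fix $G$, $R$, the signal sets, and nonzero signs for the signals. For each of the finitely many pure sensible $x$ and non-fresh $h$, the score $U_x(h)$ is a polynomial on a convex parameter set. It is not identically zero. Indeed, as $\rho\to0$ the log-odds tend to $\log(p_1/p_{-1})+\ell_i(s)$, and this can be made nonzero by varying $\pi_u$ for one $u\in A$.

Tie-free environments therefore form an open dense set of full measure. This holds both among all $(H,\pi)$ and within the family $(H^\rho,\pi)$.

### A.2 Proof of Proposition 1

**Lemma A1.** *Fix empiricist rules, smooth decision rules, a sensible play $x^\dagger$ and $\epsilon>0$. For $t\ge T$, put*
$$\tilde\mu_t=\frac1t\Big(T\mu_{x^\dagger}+\sum_{t'=T+1}^t\mu_{x_{t'}}\Big).$$
*For some $T$, the following holds with positive probability, simultaneously for all $t\ge T$ and all $h$:*
$$|U(\tilde\mu_t,h)|\ge\epsilon\ \Longrightarrow\ |x_{t+1}(h)-\operatorname{sgn}U(\tilde\mu_t,h)|\le\epsilon.\tag{4}$$

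*Proof.* Suppose that for every $T$, (4) is almost surely violated at some date. I construct an infinite history that contradicts Definition 1. Every finite list of states, timings, signals and actions has positive probability, because logit choice has full support.

Let $\mathcal M$ be the convex hull of $\{\mu_x:x\text{ sensible}\}$. Fix an infinite sequence $\omega$ of one-period outcomes whose observation frequencies tend to $\nu[\mu_{x^\dagger}]$. Let $\Delta(u)=o(u)$ be the distance between the observation counts in its first $u$ terms and $u\,\nu[\mu_{x^\dagger}]$.

Stage $k\ge1$ starts from a history of length $t_{k-1}$, with $t_0=0$. Append an initial segment of $\omega$, reaching a length $T_k>t_{k-1}$, and define $\tilde\mu_t$ using $T=T_k$. If the segment is long enough, then $\|\hat\nu_{T_k}-\nu[\mu_{x^\dagger}]\|\le1/(2k)$. By the Azuma–Hoeffding inequality and a union bound, it can also be taken so long that
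$$\|\hat\nu_t-\nu[\tilde\mu_t]\|\le1/k\quad\text{for all }t\ge T_k$$
has positive conditional probability. Some continuation in this event violates (4) at a date $t_k\ge T_k$. Cut it at $t_k$ and begin the next stage.

Along the resulting infinite history, consider the distance from $\hat\nu_t$ to the convex set $\nu[\mathcal M]$. It is at most $1/k$ on $[T_k,t_k]$, and at most $1/k+\sup_u\Delta(u)/(t_k+u)$ on $[t_k,T_{k+1}]$. It therefore tends to zero.

Choose $\mu_t\in\mathcal M$ with $\hat\nu_t-\nu[\mu_t]\to0$ and $\mu_{t_k}=\tilde\mu_{t_k}$. Definition 1 gives $b_{t_k}-b(\tilde\mu_{t_k},\cdot)\to0$. Since $|b|\ge|U|/2$ and $\eta_{it}\to0$, (4) holds at $t_k$ for large $k$. This is a contradiction. □

Now take a loop, and extend $J_k,Z_k,y_k$ periodically to $k\in\mathbb Z$. Choose signs $\kappa_k$ with $\kappa_k=\kappa_{k-1}\operatorname{sgn}J_k$. Choose $x^\dagger\in Y$ equal to $\kappa_k$ on $Z_k$ for $1\le k\le m$.

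Take $\epsilon\le\min\{1/100,\min_k|J_k|/200\}$ so small that every play within $\epsilon$ of $Y$, in the maximum norm, satisfies (2) with $\alpha(h)U_x(h)\ge\epsilon$. Work on the event of Lemma A1. Scores are linear in $\mu$, so by induction every $x_t$ with $t>T$ is within $\epsilon$ of $Y$.

Set $g_k(t)=\kappa_ky_k(x_t)$ for $t>T$, and $g_k(t)=\kappa_ky_k(x^\dagger)$ for $t\le T$. Let $\bar g_k(t)$ be the average of $g_k$ over dates $1,\dots,t$. Averaging (2) gives
$$\left|\kappa_kU(\tilde\mu_t,h)/|J_k|-\bar g_{k-1}(t)\right|<1/200\qquad(h\in Z_k,\ t\ge T).\tag{5}$$
Together with (4), this yields
$$\bar g_{k-1}(t)\ge0.01\ \Longrightarrow\ g_k(t+1)\ge0.99.\tag{6}$$
Note also that $\tilde\mu_t-\bar\mu_t\to0$, so Lemma 2 applies to $\tilde\mu_t$.

*Negative loop.* Here $g_{k+m}=-g_k$. Say that phase $k$ holds at date $t$ if
$$\bar g_{k+1}(t),\dots,\bar g_{k+m-2}(t)\ge0.5,\qquad\bar g_{k+m-1}(t)\ge0.3,\qquad\bar g_{k+m}(t)\ge-0.01.$$
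Phase 0 holds at $T$. Suppose that phase $k$ holds at $t$, and let $t'>t$ be the first date with $\bar g_{k+1}(t')<0.01$. Applying (6) successively shows that $g_{k+2},\dots,g_{k+m}\ge0.99$ on $(t,t']$.

The date $t'$ is finite. Otherwise $\bar g_{k+m}\ge0.01$ eventually, and (6) gives $g_{k+1}=-g_{k+m+1}\le-0.99$ from then on, which drives $\bar g_{k+1}$ below zero.

Since $0.01>\bar g_{k+1}(t')\ge1.5\,t/t'-1$, we have $t/t'<0.68$. So any of $\bar g_{k+2},\dots,\bar g_{k+m}$ that was at least $c\le0.99$ at $t$ is at least $0.68c+0.32\cdot0.99$ at $t'$. This bound exceeds $0.5$ for $c=0.3$ and exceeds $0.3$ for $c=-0.01$. Also $\bar g_{k+m+1}(t')=-\bar g_{k+1}(t')>-0.01$. Thus phase $k+1$ holds at $t'$.

Every $\bar g_k$ is therefore at least $0.5$ at arbitrarily late dates, and at most $-0.5$ at arbitrarily late dates. Part 1 follows from (5) and Lemma 2.

*Positive loop.* Here $g_{k+m}=g_k$, so (6) keeps every $\bar g_k$ at least $0.99$. By (2), (5) and Lemma 2, all beliefs eventually stay bounded away from zero, with the signs of $x^\dagger$. Learning therefore converges to $x^\dagger$, which is a steady state by (2). Replacing $\kappa$ by $-\kappa$ gives the second steady state. □

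### A.3 Proof of Theorem 2

Take a shortest echo $w_1\to\dots\to w_m\to w_1$, with $w_k=(v_k,A_k)$ and indices modulo $m$. Its views are distinct, and the only one of them that feeds $w_k$ is $w_{k-1}$. Definition 2 gives $v_{k-1}\in N_{v_k}$ and $v_{k-1}\notin\bar N_{v_{k+1}}$, so $m\ge3$. Set $R=3$ and $H=H^\rho$.

Call $z=v_m$ the *expert*. Call a view $(i,A)$

- *direct* if $z\in A$;
- *exposed* if $z\notin\bar N_i$ and $\varnothing\ne N_z\cap N_i\subseteq A$;
- *clean* otherwise.

By Definition 2, any view fed by a direct view is exposed. Now $w_1$ is direct and $w_m$ is clean. Let $w_l$ be the first clean view among $w_1,\dots,w_m$. Then $3\le l\le m$, and $w_{l-1}$ is exposed.

**Step 1: a base environment with strict decisions.**

Signals are symmetric: values come in pairs $\pm s$ with $\pi_u(s|1)=\pi_u(-s|-1)$. The expert has two values, with $\ell_z=\pm2n$. Each $u\ne z$ has four values. In either state, with probability $1-\epsilon^2$ her signal is *faint*, with $\ell_u=\pm2^u\epsilon$. Otherwise it is *firm*, with $\ell_u=\pm1$.

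Take $\rho$ small, and then $\epsilon$ small given $\rho$. Constants in $O(\cdot)$ depend only on $G$. Those in $O_\rho(\cdot)$, and the positive constants $c_\rho$, may also depend on $\rho$.

Let $L_u$ be the log-likelihood ratio of the event that $s_u$ is positive. Then $L_z=2n$, and $L_u=2^u\epsilon+O(\epsilon^2)$ for $u\neq z$. The joint laws of the non-expert signals in the two states are within $O(\epsilon)$ in total variation.

Let $X$ be the set of plays in which fresh individuals choose the signs of their signals. For $x\in X$, (3) gives
$$\lambda_x(o)=2n\,a_z+O(\rho)\ \text{ at direct views},\qquad\lambda_x(o)=O(\rho)\ \text{ at all other views}.\tag{7}$$
So at a direct view every score has the sign of $a_z$. At any other view, a firm signal or the expert's own signal determines the sign of the score.

Let $X'\subseteq X$ consist of the plays that also copy the expert whenever she is heard. Take $x\in X'$ and a report $o=(i,A,a)$ whose view is not direct. Split the term in (3) as $e_\theta=e'_\theta+e''_\theta$, where $e''_\theta$ comes from timings in which some member of $A$ hears $z$. In the other timings the report does not depend on $s_z$, so $e'_1-e'_{-1}=O(\rho\epsilon)$.

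If a member of $A$ hears $z$, then $(i,A)$ is exposed by Lemma 3. Moreover $z$ acts in round 1, and everyone in $C=N_z\cap N_i$ copies her. There are thus two cases.

(a) *The view is exposed and $a$ takes a constant value $a_C$ on $C$.* Then
$$e''_\theta=\Pr(\operatorname{sgn}s_z=a_C\mid\theta)\,K_\theta.$$
Here $K_\theta$ accounts for the timing and for the actions of $A\setminus C$, which do not depend on $s_z$. Hence $K_1-K_{-1}=O(\rho\epsilon)$. Timing (1) with $B=\{z\}$ leaves $A\setminus C$ fresh, so $K_\theta\ge c_\rho$. Since $p_1-p_{-1}=O(\epsilon)$, it follows that
$$a_C\,\lambda_x(o)\ge c_\rho.\tag{8}$$

(b) *Otherwise* $e''_\theta=0$, and (3) gives
$$\lambda_x(o)=\epsilon\Big(\sum_{u\in A}a_u2^u+O(\rho)\Big).\tag{9}$$

A signed sum of distinct powers of two is a nonzero integer. So (8) and (9) also determine the sign of the score when $i$ has a faint signal or no signal.

There is therefore a pure play $x^0\in X'$, the same for all small $\rho$ and $\epsilon$ chosen in this order, such that
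$$x^0(h)\,U_x(h)>0\quad\text{for all }x\in X'\text{ and all }h.\tag{10}$$
This play has three properties that are used below.

- It is reversed when all signs in an observation are reversed.
- It follows a firm signal unless the expert is heard.
- When all heard actions and the own signal, if any, have the same sign, it chooses that sign.

Write $\mu^0=\mu_{x^0}$ and $\lambda^0=\lambda_{x^0}$. By (10), $\lambda^0(o)\ne0$ for every report.

**Step 2: the gains and two of their signs.**

Given signs $\sigma_1,\dots,\sigma_m$, let $o_k$ be the report at $w_k$ in which all actions equal $\sigma_k$. I use two choices.

- Choice I: $\sigma_k=1$ for all $k$.
- Choice II: $\sigma_k=-1$ for $1\le k<l$, and $\sigma_k=1$ for $l\le k\le m$.

Let $E_k(\theta)$ be the probability, under $x^0$ and given $\theta$, of the following event:

- $v_{k-1}$ is anchored in round 2 and receives $o_{k-1}$;
- $v_k$ is anchored in round 3 with view $w_k$;
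- every member of $A_k\setminus\{v_{k-1}\}$ chooses $\sigma_k$.

This event involves neither the signal nor the action of $v_{k-1}$.

It has positive probability under both choices. To see this, use timing (1). If $\sigma_{k-1}=\sigma_k$, give all signals that sign. Otherwise $k=1$ or $k=l$, so $w_{k-1}$ is not direct and no member of $A_k$ hears the expert. In that case give $A_{k-1}$ signals of sign $\sigma_{k-1}$, and give $A_k\setminus\{v_{k-1}\}$, which does not contain $z$, firm signals of sign $\sigma_k$.

Define
$$J_k=\frac{\sigma_k}2\sum_\theta\frac{\theta\,E_k(\theta)}{\mu^0(o_{k-1},\theta)\,\mu^0(o_k,\theta)},\qquad D_k=\log\frac{E_k(1)}{E_k(-1)}-\lambda^0(o_{k-1})-\lambda^0(o_k).$$
Then $J_k$ has the sign of $\sigma_kD_k$.

*$J_1<0$ under both choices.* In the event defining $E_1$, the expert acts in round 2. The event thus depends only on the timing and on the $n-1$ non-expert signals, each of which has $|\ell|\le1$. By (7),
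$$\sigma_1D_1\le(n-1)-2n+O(\rho)<0.$$

*$J_l<0$ under choice I.* Since $w_l$ is clean, no member of $A_l$ is the expert or hears her. So under either choice, the event defining $E_l$ does not depend on $s_z$. Under choice I it occurs with timing (1) and faint positive signals. Hence $E_l(\theta)\ge c_\rho$ and $\log[E_l(1)/E_l(-1)]=O_\rho(\epsilon)$. By (8) and (9),
$$D_l\le-c_\rho+O_\rho(\epsilon)<0.$$

*$J_l>0$ under choice II.* The event defining $E_l$ is a fixed finite set of configurations of timings and non-expert signals. A configuration with $f$ firm signals has probability of exact order $\epsilon^{2f}$.

Replacing a negative firm signal by a negative faint signal preserves the event. If its holder acts in round 1, her action is unchanged. She cannot be an anchored member of $A_l\setminus\{v_{l-1}\}$, since she would then have chosen $-1$. In all other cases her signal is irrelevant to the event.

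So in the configurations with the fewest firm signals, all firm signals are positive. Each of these configurations has log-likelihood ratio at least $-O(\epsilon)$, and the remaining ones have relative weight $O_\rho(\epsilon^2)$. Therefore $\log[E_l(1)/E_l(-1)]\ge-O_\rho(\epsilon)$. Since $\sigma_{l-1}=-1$, (8) and (9) give
$$D_l\ge c_\rho-O_\rho(\epsilon)>0.$$

**Step 3: making all gains nonzero.**

Hold $x^0$ fixed as a function of signal labels. Let $\rho\in(0,1)$ and the positive symmetric signal distributions vary freely. On this connected parameter set, all $D_k$ and $\lambda^0(o)$ are real analytic. By (3), $\lambda^0(i,A,a)\to\sum_{u\in A}a_uL_u$ as $\rho\to0$, and the $L_u$ can take arbitrary real values.

Two consequences follow. First, $\lambda^0(o)-\lambda^0(o')$ is not identically zero when $o,o'$ are distinct reports of one individual.

Second, $D_k$ is not identically zero. Make every signal except that of $v_{k-1}$ uninformative. Then $E_k(1)=E_k(-1)$ and $\lambda^0(o_{k-1})=0$, whereas $\lambda^0(o_k)\to\sigma_kL_{v_{k-1}}\neq0$ as $\rho\to0$.

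An arbitrarily small symmetric perturbation of the base environment thus makes all these quantities nonzero. It preserves the strict signs of scores and gains obtained in Steps 1 and 2. Fix such a perturbation.

For $k\ne1,l$, the two choices either agree on $(\sigma_{k-1},\sigma_k)$ or reverse both signs. Reversing both changes the sign of $D_k$, by symmetry, and so leaves the sign of $J_k$ unchanged. The sign of $J_1$ is also unchanged, whereas that of $J_l$ changes. **Hence $\prod_kJ_k$ is negative under one choice and positive under the other.**

**Step 4: rare signals.**

Fix either choice. For each $k$, add a new value $c_k$ to the signal set of $v_k$, with
$$\pi_{v_k}(c_k|\theta)=\delta/\mu^0(o_k,\theta).$$
Rescale the old probabilities so that each distribution sums to one. An individual who owns several views receives several new values. From now on only $\delta$ varies, and constants may depend on everything else.

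Let $h_k=(o_k,c_k)$ and $Z_k=\{h_k\}$. Let $Z^\circ$ contain all other observations. At old observations, set $\alpha=x^0$. At $(o,c_k)$ with $o\ne o_k$, let $\alpha$ be the sign of $\lambda^0(o)-\lambda^0(o_k)$, where $\lambda^0(\varnothing_i)=0$. This number is nonzero by Steps 1 and 3.

The new signals change every $\mu_x$ by $O(\delta)$, uniformly in $x$. So the first inequality in (2) holds for small $\delta$.

Let $x[y]\in Y$ be the play with value $y_k$ at $h_k$. Since $R=3$, a decision at a non-fresh observation affects a report only if its view feeds that report's view. As the echo is shortest, $\mu_{x[y]}(o_k,\theta)$ is an affine function of $y_{k-1}$ alone. By the definition of $E_k$,
$$\mu_{x[y]}(o_k,\theta)=\mu_{x[0]}(o_k,\theta)+\frac{\sigma_k\,\delta\,y_{k-1}}{2\mu^0(o_{k-1},\theta)}\big(E_k(\theta)+O(\delta)\big).$$
The array $\mu_{x[0]}$ is polynomial in $\delta$ and equals $\mu^0$ at $\delta=0$. So for some constants $\beta_k$,
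$$U_{x[y]}(h_k)=\delta^2\beta_k+\delta^2J_ky_{k-1}+O(\delta^3).$$

Subtract $\delta^2\beta_k/\mu^0(o_k,1)$ from $\pi_{v_k}(c_k|1)$, and rescale the old probabilities again. This changes each $\mu_x$ by $O(\delta^2)$, and it leaves
$$U_{x[y]}(h_k)=\delta^2J_ky_{k-1}+O(\delta^3).$$
For small $\delta$, this is a loop with gains $\delta^2J_k$ whose sets contain all observations.

By Appendix A.1, one more small perturbation of $(\rho,\pi)$ makes the environment tie-free. The two choices give loops of opposite signs. Proposition 1 now yields all the statements about learning.

**Step 5: uniqueness when the loop is negative.**

The signs established in Step 1 are strict on the compact sets $X$ and $X'$, so they survive all the small perturbations above. At old observations, a steady state must therefore follow the signal when fresh, then copy the expert at direct views, and then agree with $x^0$ by (10). Its local model is then close to $\mu^0$, so it lies in $Y$.

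On $Y$, the score at $h_k$ is still an affine function of $y_{k-1}$ alone. By (2), it has nonzero slope and a zero $y^*_{k-1}$ with $|y^*_{k-1}|<1/200$. Thus $x^*=x[y^*]$ is a steady state.

If a steady state had $y_{k-1}\ne y^*_{k-1}$, then $y_k=\pm1$. By (2), $y_{k+1}=\operatorname{sgn}(J_{k+1})y_k$, and so on around the loop. This gives $y_k=-y_k$, a contradiction. □

### A.4 Proof of Theorem 3

Let $\Psi(\mu)(h)=\tanh(b(\mu,h)/2\eta)$. For part 1, repeat the proof of Theorem 1 with the recursion $x^*(h)=\Psi(\mu_{x^*})(h)$. The map $\Psi$ is continuous, so ties need not be excluded.

Part 2 uses the following case of Pemantle (1990, Theorem 1). Let $f$ be smooth near $p\in\mathbb R^d$, with $f(p)=0$, and suppose that $Df(p)$ has an eigenvalue with positive real part. Suppose that, whenever an adapted process $V_t$ is near $p$,
$$V_{t+1}-V_t=\frac{f(V_t)+\xi_{t+1}}{t+1},$$
where $\xi_{t+1}$ is uniformly bounded, $\mathbb E[\xi_{t+1}|\mathcal F_t]=0$, and $\mathbb E[(v\cdot\xi_{t+1})^+|\mathcal F_t]\ge c>0$ for all unit vectors $v$. Then $\Pr(V_t\to p)=0$.

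*The noise condition.* Let $\nu^+$ be the least-squares left inverse of $\nu$. Let $W_t$ be the indicator vector of the anchored non-fresh observations in period $t$. Then $\hat\mu_t$ is the running average of $\nu^+W_t$. Where it is positive, it satisfies the recursion above with
$$f(\mu)=\mu_{\Psi(\mu)}-\mu,\qquad\xi_{t+1}=\nu^+\big(W_{t+1}-\mathbb E[W_{t+1}|\mathcal F_t]\big).$$
The vector $W_{t+1}$ equals zero, and equals each coordinate vector, with conditional probabilities bounded below. For the coordinate vectors, use the timing in the proof of part 3 of Lemma 1. Since $\nu^+$ is onto, the noise condition follows.

*Instability.* Put $\Phi(x)=\Psi(\mu_x)$. Take any sequence $\eta\to0$ and sensible fixed points $x^\eta$ of $\Phi$. Every limit point is a steady state, so $x^\eta\to x^*$ by Step 5.

The rows of $D\Phi(x^\eta)$ indexed by $Z^\circ$ tend to zero exponentially, because the scores there are bounded away from zero. At $h_k$ we have $U_{x^*}(h_k)=0$ and $|x^*(h_k)|<1$. So $\eta$ times row $h_k$ tends to a positive multiple of the gradient of $U_x(h_k)$ at $x^*$. Hence
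$$\eta\,D\Phi(x^\eta)\to\begin{pmatrix}0&0\\ \ast&\Gamma\end{pmatrix},$$
where the $m\times m$ matrix $\Gamma$ is nonzero exactly in the positions $(k,k-1)$.

The eigenvalues of $\Gamma$ are the $m$th roots of a nonzero real number. Since $m\ge3$, one has positive real part. For small $\eta$, the matrix $D\Phi(x^\eta)$ thus has an eigenvalue with real part greater than one.

Moreover, multiplying the rows $h_k$ of $D\Phi(x^\eta)-I$ by $\eta$ gives matrices with the invertible limit $\left(\begin{smallmatrix}-I&0\\ \ast&\Gamma\end{smallmatrix}\right)$. So for all small $\eta$, the sensible fixed points of $\Phi$ are isolated, and hence finite in number.

At each such point $x$, the matrices $D\Phi(x)$ and $Df(\mu_x)+I$ are products of the same two matrices in opposite orders. They have the same nonzero eigenvalues. Pemantle's theorem therefore gives $\Pr(\hat\mu_t\to\mu_x)=0$.

Finally, if beliefs converge, then $x_t$ converges to a sensible play $x$. Outside a null set, Lemma 2 then gives $\hat\mu_t\to\mu_x$ and $x=\Phi(x)$. This event has probability zero. □

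### A.5 Proof of Theorem 4

**Part 1, weakly modular networks.** Take a chain $(v_1,A_1)\to(v_2,A_2)\to\cdots$, and measure distances from a fixed $u\in A_1$. I claim that $v_k$ is at distance $k$, and that $A_k$ contains all her neighbors at distance $k-1$. This holds for $k=1$.

Assume the claim for $k$. Since $v_{k+1}\notin A_k$, she is at distance at least $k$. If she were at distance $k$, she would share with $v_k$ a neighbor at distance $k-1$. That neighbor would lie in $A_k\cap N_{v_{k+1}}$, which is empty. So $v_{k+1}$ is at distance $k+1$.

Any neighbor of hers at distance $k$, other than $v_k$, shares with $v_k$ a neighbor at distance $k-1$. It therefore lies in $N(A_k)\cap N_{v_{k+1}}\subseteq A_{k+1}$. This proves the claim. Chains thus have bounded length, and there is no echo.

**Part 1, chordless cycles.** Along an echo, $v_k\in A_{k+1}$, so $v_k\notin\bar N_{v_{k+2}}$. In particular $v_{k+3}\ne v_k$. If $v_{k+3}$ were linked to $v_k$, she would lie in $N(A_{k+1})\cap N_{v_{k+2}}\subseteq A_{k+2}$, contrary to $A_{k+2}\cap\bar N_{v_{k+3}}=\varnothing$.

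Extend the echo periodically. Choose $k<k'$ with $v_{k'}\in\bar N_{v_k}$ and with $k'-k\ge2$ as small as possible. By the previous paragraph, $k'-k\ge4$. Minimality rules out $v_{k'}=v_k$, since $v_{k'-1}$ would then be a neighbor of $v_k$. It also rules out all other repetitions and chords. So $v_k,\dots,v_{k'}$ is a chordless cycle of length at least five.

**Part 2.** Suppose that the short cycles do not span. By linear algebra, there is an antisymmetric integer function $\phi$ on oriented links that sums to zero on every closed walk of length at most four, but not on some cycle.

Form a graph on $N\times\mathbb Z$ by joining $(i,c)$ to $(j,c+\phi(i,j))$ for each link $ij$. It is locally finite, and its components are infinite. Walks in $G$ lift uniquely from any given starting point, and closed walks of length at most four lift to closed walks.

Take an arbitrarily long shortest path $u_0,u_1,\dots$ in this graph. Let $v_k$ be the projection of $u_k$. Let $A_k$ be the projection of the set of neighbors of $u_k$ at distance $k-1$ from $u_0$. Clearly $v_k\in A_{k+1}$.

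Take $j\in A_k$, with lift $\tilde j$ adjacent to $u_k$ and at distance $k-1$. If $j\in\bar N_{v_{k+1}}$, lifting a closed walk of length two or three makes $\tilde j$ equal or adjacent to $u_{k+1}$. This is impossible, since $u_{k+1}$ is at distance $k+1$.

If $j'\in N_j\cap N_{v_{k+1}}$, lifting the closed walk through $j,v_k,v_{k+1},j'$ gives a common neighbor of $\tilde j$ and $u_{k+1}$ above $j'$. This neighbor is at distance $k$, so $j'\in A_{k+1}$.

Hence $(v_k,A_k)\to(v_{k+1},A_{k+1})$. There are finitely many views, so a sufficiently long chain contains an echo. The counting statement follows because the cycle space has dimension $e-n+1$.

**Part 3.** Clique trees are echo-free by part 1. A network that is not a clique tree contains either a chordless cycle of length at least four or a four-cycle with exactly one chord (Nguyen, 2022, Appendix A.9).

In a geodetic network, two unlinked individuals share at most one neighbor. The only remaining possibility is therefore a chordless cycle $v_1,\dots,v_m$ with $m\ge5$ and $N_{v_{k-1}}\cap N_{v_{k+1}}=\{v_k\}$ for all $k$. The views $(v_k,\{v_{k-1}\})$ then form an echo. □
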